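# Excluded minors and the complexity of periodic timetabling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The periodic event scheduling problem (PESP) is the basic model for periodic timetables in public transport. Lindner and Reisch proved that, with the period time encoded in binary, PESP is NP-hard on networks of treewidth 2. We extend this theorem to a classification of all minor-closed classes of multigraphs. Feasibility is decidable in polynomial time if the class omits some double cycle, and is NP-complete otherwise. Optimization takes quasi-polynomial time if the class omits some double cycle and some crossed ladder, and is NP-hard otherwise, even for reduced instances. Under the exponential time hypothesis (ETH), quasi-polynomial time is necessary: For any fixed bound of at least 2 on the feedback vertex number, instances of length $N$ can be optimized in time $N^{O(\log N)}$, but not in time $N^{o(\log N)}$. Finally, we show that optimization is fixed-parameter tractable for the cyclomatic number and in XP for the vertex cover number, which answers two questions of Lindner and Reisch.

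**Keywords** Periodic event scheduling problem · Periodic timetabling · Graph minors · Feedback vertex number · Quasi-polynomial time

**Mathematics Subject Classification** 68Q17 · 68Q25 · 90B35 · 90C35 · 05C83

## 1 Introduction

Many public transport services repeat after a fixed period time $T$. Planning them leads to the *periodic event scheduling problem* (PESP, Serafini & Ukovich, 1989). The vertices of a network receive times modulo $T$, and each arc restricts and prices the difference between the times of its ends.

PESP is easy on trees. On general networks, feasibility is NP-complete for every fixed $T\ge3$ (Odijk, 1994), and optimization is hard even when all timetables are feasible (Nachtigall, 1993). Recently, Roth et al. (2026) proved hardness on the complete bipartite networks that model a single station.

The work closest to ours is by Lindner and Reisch (2022). Their main theorem says that, for $T$ in binary, feasibility and reduced optimization are NP-complete already at treewidth 2. They also give pseudo-polynomial algorithms for bounded treewidth and a polynomial algorithm for bounded cyclomatic number. They leave open whether optimization is fixed-parameter tractable (FPT) for the cyclomatic number, and whether PESP is polynomial for bounded vertex cover number.

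Each of these restrictions defines a minor-closed class. We classify all such classes, and state the results in Sect. 3 after recalling PESP in Sect. 2. For feasibility, the cycles with doubled edges used by Lindner and Reisch turn out to be the only source of NP-hardness. For optimization there is one more source, the crossed ladders.

The hardness results are proved in Sect. 4. They include a quasi-polynomial lower bound, under ETH, for optimization on forests with two additional vertices. Crossed ladders resemble the flow networks of Zadeh (1973), in which Disser and Skutella (2019) encoded Partition. Our lower bound can be viewed as unfolding such a network into a forest.

Section 5 describes the networks without long double cycles. It builds on Ding (1996a) and Bougeret et al. (2020), and is related to the structure theorems of Ding (1996b) and Chudnovsky et al. (2026). We prove the graph-theoretic facts in the form that we need and claim no priority for them. Section 6 contains the algorithms, with one counting argument deferred to the Appendix. Open problems follow in Sect. 7.

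## 2 The periodic event scheduling problem

An instance consists of

- a directed graph $G$, whose vertices are *events* and whose $m$ arcs are *activities*,
- a period time $T\in\mathbb N$,
- integers $0\le\ell_a<T$ and $u_a\ge\ell_a$, and a weight $w_a\in\mathbb Q_{\ge0}$, for each activity $a$.

All numbers, including $T$, are part of the input and encoded in binary. The encoding length is $N$. We write $[x]_T$ for the residue of $x$ in $[0,T)$.

**Definition 2.1** A *timetable* $\pi$ assigns a time modulo $T$ to each event. The *slack* of $a=ij$ is $y_a=[\pi_j-\pi_i-\ell_a]_T$, and its *tension* is $\ell_a+y_a$. The timetable is *feasible* if $y\le u-\ell$, and its *cost* is $\sum_a w_ay_a$.

**Definition 2.2** PESP-Feasibility asks whether a feasible timetable exists. PESP-Optimality asks whether there is one of cost at most a given number $M$. The *reduced* problem RPESP-Optimality is the special case in which every activity is *free*, i.e., $u_a\ge\ell_a+T-1$.

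By total unimodularity, a feasible instance has an integral optimal timetable. We therefore take timetables with values in $\mathbb Z_T$ and assume $u_a\le\ell_a+T-1$. All three problems are in NP. Loops can be evaluated directly and are omitted. Shifting all times by a constant changes no slack, so the blocks of $G$ can be solved separately.

## 3 Graph classes and main results

Graph-theoretic notions refer to the underlying undirected multigraph. Parallel edges are kept under contraction, and two of them form a cycle. The *feedback vertex number* $\mathrm{fv}(G)$ is the least number of vertices whose deletion leaves a forest. A function is *quasi-polynomial* if it is bounded by $2^{(\log n)^{O(1)}}$. Such bounds are closed under products and composition.

**Definition 3.1** The *double path* $B_r$ and the *double cycle* $D_r$ arise from a path, respectively a cycle, with $r$ edges by doubling each edge. For $D_r$ we require $r\ge3$. The *crossed ladder* $L_r$ has vertices $v_i,v_i'$ and *rungs* $v_iv_i'$ for $0\le i\le r$. For $1\le i\le r$, it also has a *cell* consisting of the four edges between $\{v_{i-1},v_{i-1}'\}$ and $\{v_i,v_i'\}$.

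**Theorem 3.2** *Let $\mathcal G$ be a minor-closed class of multigraphs, and restrict the networks to $\mathcal G$.*

1. *If $\mathcal G$ omits some double cycle, then PESP-Feasibility is solvable in polynomial time. Otherwise, it is NP-complete.*
2. *If $\mathcal G$ omits some double cycle and some crossed ladder, then PESP-Optimality is solvable in quasi-polynomial time. Otherwise, even RPESP-Optimality is NP-complete.*

The exponents depend on $\mathcal G$. Double cycles have treewidth 2, so this contains the treewidth theorem of Lindner and Reisch. The hardness half of part 1 is their reduction.

The graphs with $\mathrm{fv}(G)\le k$ form a minor-closed class that omits long double cycles and long crossed ladders. Feasibility is thus polynomial on this class, but optimization behaves differently. Recall that ETH excludes subexponential algorithms for 3-SAT (Impagliazzo et al., 2001).

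**Theorem 3.3** *Fix $k\ge2$. On networks with $\mathrm{fv}(G)\le k$, PESP-Optimality is solvable in time $N^{O(\log N)}$. Under ETH, it is not solvable in time $N^{o(\log N)}$.*

Under ETH, this problem is therefore neither in P nor NP-hard, and "quasi-polynomial" cannot be replaced by "polynomial" in Theorem 3.2.

**Theorem 3.4** *PESP-Optimality is solvable in time $2^{O(\mu)}N^{O(1)}$ on networks of cyclomatic number $\mu$. It is solvable in time $N^{O(L^2)}$ on networks whose paths have at most $L\ge1$ edges, and hence is in XP for the vertex cover number.*

## 4 Hardness results

We reduce from the NP-complete problems Subset Sum and Partition (Garey & Johnson, 1979).

### 4.1 Double cycles

Take positive integers $c_1,\dots,c_r$ with $r\ge2$ and a target $0\le C\le\sum c_i$. Let $T=1+\sum c_i$, and use the events $0,\dots,r$.

Two activities from $i-1$ to $i$ with bounds $[0,c_i]$ and $[c_i,T]$ force $[\pi_i-\pi_{i-1}]_T\in\{0,c_i\}$. Adding an activity from $0$ to $r$ with bounds $[C,C]$ encodes Subset Sum on a subgraph of $D_{r+1}$ (Lindner & Reisch, 2022, Lemma 4.3). The usual passage to reduced instances doubles every arc and may leave the class, so we need a variant.

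**Lemma 4.1** *RPESP-Optimality is NP-hard on subgraphs of double cycles.*

*Proof* Make all activities above free and keep their lower bounds. Give the two activities from $i-1$ to $i$ the weights $T-c_i$ and $c_i$, respectively, and the last activity weight 1. For $x=[\pi_i-\pi_{i-1}]_T$, the pair costs
$$c_i(T-c_i)+\begin{cases}Tx&\text{if }x<c_i,\\ T(x-c_i)&\text{if }x\ge c_i.\end{cases}$$
So cost at most $\sum c_i(T-c_i)$ is attainable exactly if some subset sums to $C$. □

### 4.2 Crossed ladders

**Lemma 4.2** *RPESP-Optimality is NP-hard on minors of crossed ladders.*

*Proof* Let $c_1,\dots,c_r>0$ be a Partition instance, $\Gamma=\sum c_i$ and $T=10\Gamma$. The network is $L_r$ with doubled rungs. It is a minor of $L_{2r+1}$, as seen by contracting a perfect matching in every other cell. All activities are free.

Put $\varepsilon_0=\varepsilon_r=0$, and $\varepsilon_i=\Gamma$ otherwise. Rung $i$ consists of two opposite activities with lower bound $5\Gamma-\varepsilon_i$ and weight $r+1$. The activities of cell $i$ have weight 1. The two leaving $v_{i-1}$ have lower bound $0$, and the two leaving $v'_{i-1}$ have lower bound $c_i$. Let $M=rT+2(r+1)\sum\varepsilon_i$.

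Write $\delta_i=[\pi_{v_i'}-\pi_{v_i}]_T-5\Gamma$. The slacks on rung $i$ sum to $2\varepsilon_i$ if $|\delta_i|\le\varepsilon_i$, and to $2\varepsilon_i+T$ otherwise. Cost at most $M$ thus forces $|\delta_i|\le\varepsilon_i$ for all $i$. Assume this from now on.

For cell $i$, let $p=\pi_{v_{i-1}}$ and $q=\pi_{v'_{i-1}}+c_i$. These points cut $\mathbb Z_T$ into the intervals $[p,q)$ and $[q,p)$. Their lengths are $\Delta=5\Gamma+\delta_{i-1}+c_i$ and $T-\Delta$, both at least $3\Gamma$. The two cell activities entering an event cost $2y+T-\Delta$ if its time is $p+y\in[p,q)$, and $2y+\Delta$ if its time is $q+y\in[q,p)$.

If $v_i$ and $v_i'$ lie in the same interval, their values of $y$ differ by at least $4\Gamma$. The cell then costs at least $14\Gamma>T$. Otherwise it costs at least $T$, with equality exactly if the two times are $p$ and $q$ in some order.

Hence cost at most $M$ is attainable exactly if there are numbers $|\delta_i|\le\Gamma$ with $\delta_0=\delta_r=0$ and $\delta_i=\pm(\delta_{i-1}+c_i)$. Starting from $\delta_0=0$, this recursion always satisfies $|\delta_i|\le\Gamma$, and the possible values of $\delta_r$ are precisely the sums $\sum\pm c_i$. □

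This proves the hardness statements of Theorem 3.2.

### 4.3 Feedback vertex number two

Given integers $k,\Gamma\ge1$, put $\beta=2^k$, $E_j=\Gamma(8\beta)^j$, $R=E_{k+1}$ and $T=2R$. A *table* $\sigma$ consists of integers $\sigma_{j,i}\in[0,\Gamma)$ for $1\le j\le k$ and $1\le i\le\beta$. Define
$$\alpha_{j,i}=2(iE_j+\sigma_{j,i}),\qquad A(\sigma)=\Big\{\sum_{j=1}^k\alpha_{j,i_j}\ \Big|\ 1\le i_1,\dots,i_k\le\beta\Big\}.$$

**Lemma 4.3** *From $\sigma$, one can construct in time $2^{O(k)}(\log T)^{O(1)}$ a number $K$ and an instance with events $s,t$ such that*

1. *deleting $s$ and $t$ leaves a forest,*
2. *every feasible timetable costs at least $K$,*
3. *cost $K$ is attained with $[\pi_t-\pi_s]_T=d$ if and only if $d\in A(\sigma)$.*

*Proof* Let $Z_j=\{0,\alpha_{j,1},\dots,\alpha_{j,\beta},R\}$ and $Y_j=\bigcup_i[\alpha_{j,i},\alpha_{j,i}+E_j/2]$. For $d\in[0,R]$, define
$$z_k=d,\qquad z_{j-1}=\operatorname{dist}(z_j,Z_j),\qquad P(d)=z_0+\sum_{j=1}^k\operatorname{dist}(z_j,Y_j).$$
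Consecutive elements of $Z_j$ differ by at least $E_j$. So $z_{j-1}=z_j-\alpha_{j,i}$ whenever $z_j$ lies in the $i$th interval of $Y_j$. Moreover, for $j\le k+1$,
$$\sum_{l<j}\alpha_{l,i_l}<\frac{2(\beta+1)E_j}{8\beta-1}\le \frac{E_j}2.$$
It follows that $A(\sigma)\subseteq[0,R]$, and that $P(d)=0$ exactly if $d\in A(\sigma)$. We build a network whose minimum cost for given $d$ is $K+P(d)$.

The network consists of two kinds of paths, each with a left and a right end. Below, $z$ is the time of the right end minus that of the left end, modulo $T$.

*Gates.* Let $2\Delta_1,\dots,2\Delta_{\beta+1}$ be the consecutive differences in $Z_j$. A gate of level $j$ is a path directed from left to right, with activities $e_1,\dots,e_{2\beta+2}$ in an order specified below. Both $e_{2i-1}$ and $e_{2i}$ have bounds $[0,\Delta_i]$. The weight of $e_l$ is $lW_j$, for a positive integer $W_j$ chosen later.

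The upper bounds sum to $R<T$. So the gate is feasible exactly if $z\in[0,R]$, and its tensions then sum to $z$. The unique cheapest solution fills $e_1,e_2,\dots$ in this order. It costs $W_j\gamma_j(z)$, where $\gamma_j$ is continuous and piecewise affine with $O(\beta)$ integer breakpoints. Every other integral solution costs at least $W_j$ more. In the cheapest solution, the odd-numbered tensions exceed the even-numbered ones by $\operatorname{dist}(z,Z_j)$ in total.

In a *left gate* the even-numbered activities come first, and in a *right gate* the odd-numbered ones do. The event between the two groups is the *output*. Relative to the left end, its optimal time is
$$\tfrac12\big(z-\operatorname{dist}(z,Z_j)\big)\ \text{ (left gate)},\qquad \tfrac12\big(z+\operatorname{dist}(z,Z_j)\big)\ \text{ (right gate)}.\tag{1}$$

*Tests.* A test has one inner event. It is entered by a free activity from the left end with lower bound $\theta$, and by one from the right end with lower bound $0$. Both have the same weight $\omega$. The minimum cost is $\omega\min([z-\theta]_T,[\theta-z]_T)$.

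For $z\in[0,R]$ and $0\le\theta<R$, this equals $\omega|z-\theta|$. With $\theta+R$ in place of $\theta$, it equals $\omega R-\omega|z-\theta|$. A continuous piecewise affine function on $[0,R]$ is a constant plus a linear combination of the functions $|z-\theta|$, where $\theta$ is $0$ or a breakpoint. If it has $p$ breakpoints, all integral, then $p+1$ tests realize it up to a constant.

*Assembly.* Level 0 is a single test of minimum cost $z$. For $j=1,\dots,k$, do the following:

- Choose the least integer $W_j$ exceeding $T$ times the total weight on the levels below $j$.
- For each path of level $j-1$, create a new left gate and a new right gate of level $j$. Identify their outputs with the left and the right end of that path, respectively. Let $n_j$ be the number of gates created.
- Add $O(\beta)$ tests of level $j$ that together realize $\operatorname{dist}(z,Y_j)-n_jW_j\gamma_j(z)$ up to a constant. All breakpoints are integral, because the intervals of $Y_j$ have even endpoints.

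Finally, all paths of level $k$ get the left end $s$ and the right end $t$.

Each gate serves exactly one path of the level below, and tests serve none. So deleting $s$ and $t$ leaves a forest. From one level to the next, the number of paths doubles and increases by $O(\beta)$. There are hence $2^{O(k)}$ activities. The weights have $O(k\log T)$ bits.

*Minimum cost.* The gates of level $k$ force $d=[\pi_t-\pi_s]_T\in[0,R]$. Fix $\pi_s=0$ and such a $d$. Let $\pi^*$ solve each path optimally given its ends, proceeding from level $k$ down to level 0. By (1) and induction, all paths of level $j$ have the same pair of end times, with difference $z_j$. The tests cancel the gate costs, so $\pi^*$ costs $K+P(d)$, where $K$ is the sum of the known constants.

Let $\pi$ be any feasible timetable with the same times at $s$ and $t$. If it agrees with $\pi^*$ on all gates, it is not cheaper than $\pi^*$. Otherwise, let $j$ be the highest level on which some gate differs. All paths of level at least $j$ have the same end times as in $\pi^*$, so together they cost at least $W_j$ more. This exceeds the whole cost of $\pi^*$ below level $j$. Thus $\pi^*$ is optimal for $d$. □

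*Proof of the lower bound in Theorem 3.3* Under ETH, Subset Sum with $r$ items of $O(r)$ bits has no $2^{o(r)}$ algorithm. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the standard reduction from 3-SAT, which uses linearly many items and digits.

We group the items, as is usual in lower bounds for $k$-Sum (cf. Pătraşcu & Williams, 2010). Pad with zeros so that $r=k^2$, and form $k$ groups of $k$ items. Let $\Gamma=1+\sum c_i$, and let $C<\Gamma$ be the target. In the table $\sigma$, row $j$ lists the $\beta$ subset sums of group $j$. In the table $\sigma'$, all entries of row 1 are $C$, and all other entries are $0$.

If $A(\sigma)$ meets $A(\sigma')$, then reducing modulo $2\Gamma$ shows that some subset sums to $C$. For the converse, use the same indices in both tables.

Identify the two networks of Lemma 4.3 at $s$ and at $t$. The result has feedback vertex number at most 2. It admits cost at most $K+K'$ exactly if the Subset Sum instance is solvable. Its length is $N=2^{O(\sqrt r)}$, so an $N^{o(\log N)}$ algorithm would contradict ETH. □

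## 5 Structure of networks without long double cycles

### 5.1 Double paths

Let $Q$ be a path or a cycle. A *detour* for a nontrivial subpath of $Q$ is another path with the same ends that has no edge or inner vertex in $Q$. Detours are *independent* if they share no edges or inner vertices and belong to edge-disjoint subpaths. With $r$ independent detours, a path yields a $B_r$ minor, and a cycle yields a $D_r$ minor if $r\ge3$. Given two distinct paths with the same ends, each contains a detour for a subpath of the other.

**Definition 5.1** Let $\mathcal H_0$ be the class of forests. A graph $H$ belongs to $\mathcal H_{h+1}$ if one of the following holds:

- *Apex:* $H-v\in\mathcal H_h$ for some vertex $v$.
- *Gluing:* $H=H_0\cup\dots\cup H_r$ with $r\ge0$ and all $H_i\in\mathcal H_h$. Here $H_1,\dots,H_r$ each have at most one vertex in $H_0$ and are pairwise disjoint outside $H_0$.

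By induction, $\mathcal H_h$ is closed under subgraphs and has treewidth at most $h+1$. For fixed $h$, its graphs have polynomially many paths. Indeed, in the apex case a path is determined by at most two edges at $v$ and at most two paths of $H-v$. In the gluing case it consists of at most three paths, each within one $H_i$.

The next lemma is a version of a theorem of Ding (1996a). The intersection argument in its proof is from Bougeret et al. (2020, Lemma 4.6).

**Lemma 5.2** *For each $b\ge1$ there is an $h$ such that all graphs without a $B_b$ minor lie in $\mathcal H_h$.*

*Proof* For $b=1$ these graphs are forests. Assume the claim for $b$, and let $H$ have no $B_{b+1}$ minor.

Suppose first that $H$ is 2-edge-connected. We show that any two minor models of $B_b$ intersect. Otherwise, contract two disjoint models to double paths $x_0\dots x_b$ and $y_0\dots y_b$. Join them by two edge-disjoint paths with no inner vertex in either. Such a path from $x_i$ to $y_j$ yields a double path minor of length $\max(i,b-i)+\max(j,b-j)$. So both paths join $x_{b/2}$ to $y_{b/2}$. But then they supply a detour, and we obtain length $b/2+1+b/2$, a contradiction.

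Graphs excluding a fixed planar minor have bounded treewidth (Robertson & Seymour, 1986). By the Helly property of subtrees, some bag of an optimal tree decomposition of $H$ meets all models of $B_b$. Deleting this bag and using induction gives $H\in\mathcal H_{h'}$, where $h'$ depends only on $b$.

Now let $H$ be connected. Its *parts* are the nontrivial components of the subgraph of bridges, which are trees, and those of the subgraph of non-bridges, which are 2-edge-connected. Each vertex lies in at most one part of each kind. The intersection graph of the parts is a tree in which the two kinds alternate.

A path in this tree gives a path in $H$ with one independent detour for each inner 2-edge-connected part. So the tree has diameter at most $2b+2$. Gluing from the leaves upwards gives $H\in\mathcal H_{h'+2b+2}$. One more gluing handles disconnected graphs. □

**Lemma 5.3** *Let $k\ge3$. A 3-connected multigraph with a $B_{12k^3}$ minor has a $D_k$ minor.*

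*Proof* Put $b=12k^3$. Extend the branch sets of the minor to a partition $X_0,\dots,X_b$ of all vertices into connected sets. If an edge joins $X_i$ to $X_j$ with $j-i\ge k$, then contracting it gives a $D_{j-i}$ minor, and we are done.

Otherwise, for $1\le l<12k^2$, the connected set $U_l=X_{(l-1)k+1}\cup\dots\cup X_{lk}$ separates $X_0$ from $X_b$. Take internally disjoint paths $P_1,P_2,P_3$ from a vertex of $X_0$ to a vertex of $X_b$. In each $U_l$, choose a shortest path joining two different $P_i$. It has no inner vertex on any $P_i$.

At least $4k^2$ of these disjoint connections join the same pair, say $P_1$ and $P_2$. By the Erdős–Szekeres theorem, some $2k$ of them meet $P_2$ in the order in which they meet $P_1$, or in the reverse order. Pair them consecutively and join each pair along $P_2$. This gives $k$ independent detours on the cycle $P_1\cup P_3$. □

**Lemma 5.4** *Let $e\ne f$ be edges of a simple 3-connected graph $J$. Unless $J=K_4$ and $e,f$ are disjoint, some cycle through $e$ and $f$ has a detour for a subpath containing neither $e$ nor $f$.*

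*Proof* Suppose there is no such cycle. Let $Q$ be any cycle through $e$ and $f$, and call the two components of $Q-\{e,f\}$ its *sides*. A component of $J-V(Q)$ would have three neighbors on $Q$, two of them on one side, which gives a detour. So every cycle through $e$ and $f$ is Hamiltonian. Likewise, each chord joins different sides.

Write the sides as $p_1\dots p_a$ and $q_1\dots q_b$, with $e=p_1q_1$ and $f=p_aq_b$. Every vertex has a chord and $J$ is simple, so $a,b\ge2$. For any chords $p_1q_j$ and $q_1p_i$, the cycle $p_1q_j\dots q_bp_a\dots p_iq_1p_1$ contains $e$ and $f$. It is Hamiltonian, so $i=j=2$. Thus $\{p_2,q_2\}$ separates $\{p_1,q_1\}$ from any further vertex. Hence $a=b=2$, which is the excluded case. □

### 5.2 Decomposition trees

Let $G$ be a block with at least two edges, and fix an edge $e_0$. The decomposition into triconnected components (Tutte, 1966; Hopcroft & Tarjan, 1973) yields in polynomial time a rooted tree with the following properties.

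The leaves are the edges of $G-e_0$. The leaves below a node $\nu$ form a subgraph $G_\nu$ that meets the rest of $G$ in two *poles*. The poles are joined by a path outside $G_\nu$, and adding an edge $e_\nu$ between them turns $G_\nu$ into a block. An inner node has a *skeleton* $K_\nu$ with one edge for each child $\nu'$, and replacing these edges by the graphs $G_{\nu'}$ gives $G_\nu$. There are three types:

- *Series:* $K_\nu$ is a path of at least two edges between the poles.
- *Parallel:* $K_\nu$ consists of at least two parallel edges.
- *Rigid:* $K_\nu+e_\nu$ is simple and 3-connected.

Call $\nu$ *plain* if $G_\nu$ is a path. Otherwise $G_\nu$ contains a cycle. Linking the poles to this cycle by two disjoint paths gives a path between the poles that has a detour.

**Definition 5.5** A rigid node is *crossing* if $K_\nu+e_\nu=K_4$ and the four edges of $K_\nu$ at the poles belong to plain children. All other rigid nodes are *wild*, and so are the series nodes with at least two non-plain children.

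**Lemma 5.6** *Let $G$ have no $D_k$ minor.*

1. *If the edges of $K_\nu$ that belong to non-plain children are replaced by arbitrarily many parallel copies, the result has no $B_{12k^3}$ minor.*
2. *Every root-leaf path has fewer than $k$ wild nodes.*
3. *If $G$ has no $L_k$ minor, then every root-leaf path has at most $2k+1$ crossing nodes.*

*Proof* 1. A minimal model of a double path uses at most two edges of each parallel class, so it suffices to double the edges. The resulting graph plus $e_\nu$ is a minor of $G$. For a rigid node, apply Lemma 5.3. For a series node, fewer than $k$ edges are doubled, so there is no $B_k$ minor. The skeleton of a parallel node has only two vertices.

2\. For each inner node $\nu$ on the path, let $f_\nu$ be the skeleton edge of the next node, and choose a cycle of $K_\nu+e_\nu$ through $e_\nu$ and $f_\nu$. Delete these two edges, and expand the others to paths between the poles of the respective children. Together with $e_0$ and the leaf edge, all these pieces form one cycle of $G$.

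At each wild node, we can make the choices so that its piece has a detour. At a series node, use a non-plain child off the path. If $K_\nu+e_\nu=K_4$ and $e_\nu,f_\nu$ are disjoint, route the cycle through a non-plain child at a pole. In all other cases, use Lemma 5.4. The detours are independent, so there are fewer than $k$ of them.

3\. At every crossing node except possibly the last, the next node is non-plain, so $f_\nu$ is disjoint from $e_\nu$. At these nodes keep all four remaining edges. At the other nodes, contract the two paths chosen in part 2. Given $2k+2$ crossing nodes, we obtain a chain of $2k+1$ cells as a minor. Contracting a perfect matching in every odd-numbered cell creates the rungs of $L_k$. □

## 6 Algorithms

For fixed width, tree decompositions can be found in linear time (Bodlaender, 1996). If each event has a list of at most $p$ candidate times, the standard dynamic program on a decomposition of width $k$ finds a best feasible choice in time $p^{k+1}N^{O(1)}$.

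### 6.1 Feasibility

An *interval* of $\mathbb Z_T$ is a set $\{\lambda,\lambda+1,\dots,\rho\}$ with between 1 and $T$ elements. A *gap* of a nonempty set $F\subseteq\mathbb Z_T$ is a maximal interval in its complement. Let $g(F)$ be the number of gaps. We store $F$ by the endpoints of its gaps.

**Lemma 6.1** *Fix $h$. Consider an instance on a connected graph $H\in\mathcal H_h$ with events $s\ne t$. The set $F$ of feasible values of $\pi_t-\pi_s$ can be computed in polynomial time. If it is nonempty, then $g(F)$ is polynomial in the number of edges of $H$.*

*Proof* A step from $i$ to $j$ along an activity $a$ restricts $\pi_j-\pi_i$ to an interval. Its first element is $\lambda=\ell_a$ for a forward step, and $\lambda=-u_a$ for a backward step. Call the step *tight* if $\pi_j-\pi_i=\lambda$. For a path $Q$, let $\lambda(Q)$ be the sum of these first elements.

Take a feasible timetable with $\pi_s=0$, and let $U$ be the set of events reachable from $s$ by tight steps. Decreasing all times outside $U$ by 1 preserves feasibility. After enough repetitions $U$ grows, since $H$ is connected. So some feasible timetable gives each event $v$ a time $\lambda(Q)$, where $Q$ is an $s$-$v$ path. There are polynomially many paths, and backtracking enumerates them. The dynamic program therefore decides feasibility in polynomial time.

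To test whether $d\in F$, add an activity from $s$ to $t$ with bounds $[d,d]$. The new graph lies in $\mathcal H_{h+1}$.

If $d\in F$ and $d-1\notin F$, then $t\in U$ in every timetable realizing $d$. Hence $d=\lambda(Q)$ for an $s$-$t$ path $Q$, which bounds $g(F)$. Exchanging $s$ and $t$ gives polynomially many candidates for the elements $d\in F$ with $d+1\notin F$. Testing all candidates and their neighbors determines $F$. □

Crossing nodes can be nested arbitrarily deeply, so they need a sharper bound.

**Lemma 6.2** *Let $I_j=\{\lambda_j,\dots,\rho_j\}$, $1\le j\le4$, be intervals, and let $F\subseteq\mathbb Z_T$. Call $(d,p,q)$ a witness for $q-p$ if*
$$d\in F,\quad p\in I_1,\quad p-d\in I_2,\quad q\in I_3,\quad q-d\in I_4.$$
*If the set $F'$ of witnessed values is nonempty, then $g(F')\le g(F)+4$.*

*Proof* We count the elements $d'\in F'$ with $d'+1\notin F'$. Let $(d,p,q)$ witness such a $d'$. Neither $(d,p-1,q)$ nor $(d,p,q+1)$ is a witness, so $p\in\{\lambda_1,d+\lambda_2\}$ and $q\in\{\rho_3,d+\rho_4\}$. Apart from the two values $d'=\rho_3-\lambda_1$ and $d'=\rho_4-\lambda_2$, one of the following holds:

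- (a) $p=\lambda_1\ne d+\lambda_2$ and $q=d+\rho_4\ne\rho_3$,
- (b) $p=d+\lambda_2\ne\lambda_1$ and $q=\rho_3\ne d+\rho_4$.

In both cases, $d$ differs from $\delta_1=\lambda_1-\lambda_2$ and from $\delta_2=\rho_3-\rho_4$.

In case (a), the triple $(d+1,p,q+1)$ satisfies the four interval conditions, so $d+1\notin F$. Charge $d'$ to the gap following $d$. In case (b), the triple $(d-1,p-1,q)$ shows that $d-1\notin F$. Charge $d'$ to the gap preceding $d$. In each case $d$ determines $d'$, so a gap is charged at most once from each side.

It remains to show that a gap charged twice contains $\delta_1$ or $\delta_2$. Let it be charged by $(d,p,q)$ in case (a), and by a witness with first entry $\tilde d=d+\Delta$ in case (b), where $\Delta-1$ is the size of the gap. Suppose that none of $d,\dots,d+\Delta$ equals $\delta_1$ or $\delta_2$.

As $z$ increases from $d$ to $\tilde d$, the value $\lambda_1-z$ starts in $I_2$ and never equals $\lambda_2$. Thus $p-\tilde d\in I_2$. As $z$ decreases from $\tilde d$ to $d$, the value $\rho_3-z$ starts in $I_4$ and never equals $\rho_4$. Thus $|I_4|>\Delta$, and so $q+1-\tilde d=\rho_4-(\Delta-1)\in I_4$. Finally, $q+1\in I_3$ because $q\ne\rho_3$. Hence $(\tilde d,p,q+1)$ witnesses $q-p+1$, a contradiction. □

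**Algorithm 6.3** In each block with at least two edges, compute bottom-up the set $F_\nu$ of feasible time differences between the poles of $G_\nu$.

1. At a leaf, $F_\nu$ is the interval allowed by the activity.
2. At an inner node, replace the edge of each child $\nu'$ in $K_\nu$ by parallel activities, each forbidding one gap of $F_{\nu'}$ (cf. Liebchen & Möhring, 2007). If there is no gap, use one free activity. Apply Lemma 6.1.
3. Report infeasibility if some $F_\nu$ is empty, or if the set at the root contains no difference allowed by $e_0$.

*Proof of Theorem 3.2, part 1* Hardness was shown in Sect. 4.1. Let $G$ have no $D_k$ minor. The algorithm is correct because $G_\nu$ meets the rest of $G$ only in its poles. A plain child yields an interval and hence a single activity. By Lemmas 5.2 and 5.6, all graphs in Step 2 therefore lie in one class $\mathcal H_h$, where $h$ depends only on $k$. It remains to bound the numbers of gaps.

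At a parallel node, the sets of the children are intersected, and $g$ is subadditive under intersection. At a series node that is not wild, $F_\nu$ is the Minkowski sum of one child's set with intervals, which does not increase $g$. At a crossing node, Lemma 6.2 applies. So every inner node that is not wild satisfies
$$g(F_\nu)\le4+\sum_{\nu'\text{ child of }\nu}g(F_{\nu'}).\tag{2}$$

Let $M_j$ be the maximum of $g(F_\nu)$ over the nodes from which every downward path has at most $j$ wild nodes. By (2), $M_0\le5m$. By Lemma 6.1, a wild node counted in $M_j$ has $(m(M_{j-1}+1))^{O(1)}$ gaps. By (2), any other node has at most $5m$ gaps more than its topmost wild descendants have together. Hence $M_j\le(m(M_{j-1}+1))^{O(1)}$. Only $j<k$ is needed by Lemma 5.6, so all these numbers are polynomial in $m$. □

### 6.2 Optimality

A *cost function* is a continuous, $T$-periodic, piecewise affine function on $\mathbb R$. Its *kinks* are counted per period, and each is convex or concave. The function is *tame* if it has at most one concave kink.

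A cost function with $r\ge1$ concave kinks is a sum of $r$ tame functions without new kinks. To see this, give each summand one concave kink and a proportional share of every convex kink. The slope changes of each summand then add up to zero, so they determine a periodic function up to a constant.

**Definition 6.4** A *system* is a directed graph $H$ with a tame cost function $c_{ij}$ on each edge and an arbitrary cost function $c_v$ on each vertex. Its *size* is the total number of vertices, edges and kinks. For a set $S$ of *terminals*, its *value function* on $[0,T]^S$ is
$$\Phi_{H,S}(x)=\min\Big\{\sum_{ij}c_{ij}(\pi_j-\pi_i)+\sum_vc_v(\pi_v)\ \Big|\ \pi\in[0,T]^{V(H)},\ \pi|_S=x\Big\}.$$

A list of affine functions *covers* a continuous function $\Phi$ on a box if $\Phi$ agrees at each point with some member. The hyperplanes on which two members agree cut the box into open cells. On each cell, $\Phi$ equals a single member, by continuity. The members occurring in this way are the *pieces* of $\Phi$. They cover $\Phi$ and belong to every covering list.

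**Lemma 6.5** *In fixed dimension, adding two functions or minimizing over one variable increases the length of covering lists only polynomially. Both operations can be performed in polynomial time.*

*Proof* For a sum, add the members pairwise. For a minimum, the least minimizing value of the variable is $0$, or $T$, or a point where two members with different slopes in that variable agree. Substituting these affine expressions gives a covering list of at most quadratic length.

Represent a function by its pieces and the piece used on each cell. In fixed dimension, a hyperplane arrangement has polynomially many cells, which can be enumerated with sample points in polynomial time. Evaluate the new function at these points and discard the unused members. □

The following bound is proved in the Appendix.

**Theorem 6.6** *Consider systems of size at most $n$ with a bounded number of terminals. For fixed $h$, the number of pieces of a value function on a graph in $\mathcal H_h$ is quasi-polynomial in $n$. For bounded feedback vertex number, it is $n^{O(\log n)}$.*

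To turn an instance into a system, scale the weights to integers and put $\Lambda=1+T\sum w_a$. Define
$$f_a(x)=w_a|x-\ell_a|+\Lambda\operatorname{dist}(x,[\ell_a,u_a]),\qquad c_a(x)=\min_{z\in\mathbb Z}f_a(x+zT).$$
The function $f_a$ is convex and tends to infinity in both directions. So $f_a(\theta)=f_a(\theta+T)$ for some $\theta$, and then $c_a=f_a$ on $[\theta,\theta+T]$. Thus $c_a$ is tame and has $O(1)$ kinks.

Fix a subnetwork and times for its terminals. Take an optimal solution in which as many as possible of the arguments $x_a$ of the $f_a$ lie in $\{\ell_a,u_a\}$, and consider the components formed by these activities. A component without a terminal can be shifted at constant cost until another activity reaches a bound. By maximality, it is therefore a whole component of the subnetwork.

So each $x_a$ is an integer, possibly plus the difference of two terminal times. Also $|x_a|\le3T$ by optimality. This has two consequences:

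- All pieces of value functions of subnetworks have integer coefficients of polynomial length.
- Without terminals, the minimum equals the optimal cost if the instance is feasible, and is at least $\Lambda$ otherwise. Feasible timetables cost less than $\Lambda$.

*Proof of the upper bound in Theorem 3.3* The treewidth is at most $k+1$. Run the dynamic program on a nice tree decomposition, with value functions as tables and activities introduced one at a time. Every step is an operation of Lemma 6.5. Every table is a value function of a subnetwork, so it has $N^{O(\log N)}$ pieces by Theorem 6.6. □

*Proof of Theorem 3.2, part 2* Hardness follows from Lemmas 4.1 and 4.2. For the algorithm, choose $k$ so that the class omits $D_k$ and $L_k$, and consider a block with at least two edges. Let $\varphi_\nu(d)$ be the minimum of $\sum c_a$ on $G_\nu$ when the times of the poles differ by $d$.

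We compute these functions bottom-up. At an inner node, run the dynamic program just described on $K_\nu$, with the children's functions on the edges and both poles in every bag. At the root, add the function of $e_0$ and minimize.

Suppose that the children's functions have at most $\kappa\ge1$ kinks each. For plain children they are tame, by Lemma A.1. For the analysis, split the others into tame summands on parallel edges. By Lemmas 5.2 and 5.6, this gives a system of size $O(m\kappa^2)$ on a graph in a fixed class $\mathcal H_h$. So $K_\nu$ has bounded treewidth. By Theorem 6.6, the numbers of pieces of all tables, and the number of kinks of $\varphi_\nu$, are quasi-polynomial in $m\kappa$. The coefficients have polynomial length, since all tables are value functions of subnetworks of $G$.

It remains to bound $\kappa$. Call wild and crossing nodes *exceptional*. By Lemma 5.6, a root-leaf path has at most $3k$ of them. At any other node, $\varphi_\nu$ arises from the functions of leaves and of topmost exceptional descendants, each used once. The operations are sums, reflections, and convolutions with tame functions. By Lemma A.1, the number of kinks of $\varphi_\nu$ is polynomial in $m$ and in the total number of their kinks.

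Thus $\kappa$ is bounded by a composition of $O(k)$ quasi-polynomial bounds, which is quasi-polynomial. □

### 6.3 Cyclomatic number and vertex cover number

*Proof of Theorem 3.4* A block that is not a single edge splits into at most $3\mu$ paths whose inner events have degree 2. Take an optimal timetable of least total slack. For such a path $P$ from $i$ to $j$, let $x(P)$ and $\ell(P)$ be the signed sums of its tensions and of its lower bounds.

If $x(P)-\ell(P)\ge T$, we could lower the slacks of forward activities by $T$ in total and retime the inner events. This preserves feasibility and does not increase the cost, a contradiction. The opposite sign is symmetric, so $|x(P)-\ell(P)|<T$.

For $\pi_i,\pi_j\in[0,T)$, the integer $z_P$ in
$$x(P)=\pi_j-\pi_i+Tz_P$$
hence has at most four possible values. For each of the at most $4^{3\mu}$ choices, minimize the cost subject to these equations and $\ell\le x\le u$. This is a linear program, and each of its solutions defines a feasible timetable. The best value found is the optimum.

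For the second statement, let $G$ be connected. A feasible instance has an optimal solution in which all tensions on some spanning tree are at a bound (Nachtigall, 1998; see Lindner & Reisch, 2022, Lemma 2.8). Fix the time of one event to 0. Every other time is then a signed sum of bounds along a path with at most $L$ edges. This leaves at most $(2m+1)^L$ candidates per event.

A depth-first search tree gives a tree decomposition of width at most $L$, so the dynamic program takes time $N^{O(L^2)}$. Finally, a path has at most twice as many edges as a vertex cover has vertices. □

## 7 Conclusion

On minor-closed classes of multigraphs, feasibility is polynomial unless all double cycles are present. Optimization is quasi-polynomial unless all double cycles or all crossed ladders are present. The remaining cases are NP-complete.

Our exponents are large, and we do not expect the algorithms to be of direct practical use. Two questions remain. First, which of the quasi-polynomial classes admit polynomial optimization? Under ETH, they must omit some graph of feedback vertex number 2. Second, the gates in Lemma 4.3 use upper bounds, so we do not know whether the lower bound of Theorem 3.3 holds for reduced instances.

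## Appendix A Counting the pieces of value functions

A cost function has *type* $(p,q)$ if some period can be cut into at most $p$ intervals, on each of which the function is convex with at most $q$ affine segments. A function with $\kappa\ge1$ kinks has type $(\kappa,1)$, and also type $(1,\kappa)$ if it is tame. Functions of type $(1,q)$ are tame. The *convolution* of $\varphi$ and $c$ is $(\varphi\square c)(x)=\min_y(\varphi(y)+c(x-y))$. The exchange arguments in the next two proofs are standard uses of submodularity (Topkis, 1978).

**Lemma A.1** *Let $\varphi$ have type $(p,q)$ and $c$ have type $(p',q')$. Then $\varphi+c$ has type $(p+p',q+q')$. If $p'=1$, then $\varphi\square c$ has type $(p,q+q')$.*

*Proof* For the sum, use both sets of cut points. For the convolution, let $f$ equal $c$ on a closed period where $c$ is convex, and $+\infty$ elsewhere. By periodicity, $\varphi\square c=\varphi\square f$. Let $y(x)$ be the least minimizer in the latter.

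For $x<x'$ and $y'<y$, convexity gives
$$f(x-y')+f(x'-y)\le f(x-y)+f(x'-y').$$
So $y(x)$ is nondecreasing. Also $y(x+T)=y(x)+T$.

Consequently, a period splits into at most $p$ intervals on each of which $y(x)$ stays in one convexity interval $I$ of $\varphi$. There, $\varphi\square c$ equals $\varphi|_I\square f$. This function is convex, and it arises by merging the segments of both factors in order of slope. It has at most $q+q'$ segments. □

**Lemma A.2** *On forests with a bounded number of terminals, value functions have $n^{O(1)}$ pieces.*

*Proof* For a tree with one terminal, the value function is built from the cost functions by sums and by convolutions with tame functions. By Lemma A.1, it has $O(n^2)$ kinks.

In general, replace pendant subtrees without terminals by vertex costs, and components without terminals by constants. Declare the remaining branch vertices to be terminals. Their number is bounded. By Lemma 6.5, it suffices to treat a path $0,\dots,r$ whose ends are the terminals and have no vertex cost. Let $\Phi(x,y)$ be its value function.

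Orient the path from $0$ to $r$. As in Lemma A.1, replace each edge function by a convex function $f_i$ that is finite on one period contained in $[0,2T]$. Then $\Phi(x,y)$ is the minimum of
$$\sum_{i=1}^rf_i(\pi_i-\pi_{i-1})+\sum_{i=1}^{r-1}c_i(\pi_i)$$
over all real vectors with $\pi_0=x$ and $\pi_r=y+zT$, $z\in\mathbb Z$. All entries lie in $[0,(2r+1)T]$, so $z$ takes $O(n)$ values. For each $(x,y)$, choose an optimal vector with the least sum of entries.

No two chosen vectors $\pi,\pi'$ satisfy
$$\pi_i\le\pi_i',\qquad\pi_j>\pi_j',\qquad\pi_l\le\pi_l'\qquad\text{with }i<j<l.\tag{3}$$
Otherwise, replace $\pi$ by $\min(\pi,\pi')$ and $\pi'$ by $\max(\pi,\pi')$ on the indices between $i$ and $l$. The ends are unchanged. By convexity of the edge functions, the total cost does not increase. So both new vectors are optimal, and the first has a smaller sum of entries than $\pi$, a contradiction.

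The *signature* of a chosen vector is the set of pairs $(i,\theta)$ such that $\theta\in[0,(2r+1)T]$ is a kink of $c_i$ and $\pi_i>\theta$. There are $O(n^2)$ possible pairs. The signatures shatter no two pairs with the same index. By (3), they shatter no three pairs with distinct indices, since the patterns $010$ and $101$ cannot both occur. A family of subsets of a $p$-element set that shatters no triple has $O(p^2)$ members (Sauer, 1972). So there are $O(n^4)$ signatures.

We now cover $\Phi$. Suppose first that some inner entry $\pi_j$ is a kink $\theta$ of $c_j$. Fixing $\pi_j=\theta$ splits the problem into two paths with one terminal each. Then $\Phi(x,y)$ is the sum of a piece in $x$, a piece in $y$ and $c_j(\theta)$. Over all $j$ and $\theta$, this gives polynomially many affine functions.

Otherwise, the signature determines an affine function that agrees with $c_i$ near $\pi_i$, for each $i$. Replace each $c_i$ by this function, and fix $z$. The vector $\pi$ is a local minimizer of the resulting convex problem, and hence a global one. Substitute $\pi_i=x+\sum_{l\le i}(\pi_l-\pi_{l-1})$. The optimal value becomes an affine function of $x$ plus
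$$(\tilde f_1\square\cdots\square\tilde f_r)(y+zT-x),$$
where $\tilde f_i$ is $f_i$ plus a linear function. This convolution has $O(n)$ segments. Ranging over all signatures and all $z$ again gives polynomially many affine functions. □

The next proof refines a parameter space level by level, in the manner of Gusfield (1980) and Mulmuley (1999).

**Lemma A.3** *Fix $h,k,\tau$. Suppose that on $\mathcal H_h$, value functions with at most $\tau+3h+6$ terminals have at most $Q=Q(n)\ge n$ pieces. If $H-Z\in\mathcal H_h$, $|Z|\le k$ and $|S|\le\tau$, then $\Phi_{H,S}$ has $Q^{O(\log n)}$ pieces.*

*Proof* The graph $H-Z$ has treewidth at most $h+1$. It therefore has a rooted binary tree decomposition of depth $O(\log n)$ with bags of size at most $3h+6$ (Bodlaender & Hagerup, 1998). Add $S\setminus Z$ to each bag $X_t$. Assign each cost term to one node $t$ such that $X_t\cup Z$ contains its variables.

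Let $\Phi_t(\zeta,x)$ be the minimum of the sum of the terms in the subtree of $t$, given times $\zeta$ on $Z$ and $x$ on $X_t$. For fixed $\zeta$, edges to $Z$ act as vertex costs. So $\Phi_t(\zeta,\cdot)$ has at most $Q$ pieces.

We process the levels from the bottom. We maintain open convex *regions* whose union is dense in $[0,T]^Z$. For each region $U$ and each processed node $t$, we keep a list of at most $Q$ affine functions of $(\zeta,x)$ that covers $\Phi_t$ for $\zeta\in U$. Initially, the open box is the only region.

Consider a region $U$ and a node $t$ of the next level. The terms assigned to $t$ have their kinks on $O(n)$ hyperplanes in bounded dimension, so their sum has $n^{O(1)}$ pieces. The substitutions in the proof of Lemma 6.5 give a list of length $Q^{O(1)}$ that covers $\Phi_t$ for $\zeta\in U$. We must shorten this list.

The list cuts the $(\zeta,x)$-box into $Q^{O(1)}$ open convex cells. On the portion of a cell above $U$, the function $\Phi_t$ equals one member. The projection of a cell to the $\zeta$-space has $Q^{O(1)}$ facets, by a bounded number of Fourier–Motzkin steps. Cut $U$ along all these facet hyperplanes, for all $n^{O(1)}$ nodes of the level. Since $|Z|\le k$, this creates $Q^{O(1)}$ new regions.

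Let $U'$ be one of them. Each projected cell contains $U'$ or misses it. Choose $\zeta_0\in U'$ such that distinct members remain distinct after substituting $\zeta_0$. Every member used on a cell above $U'$ then gives a different piece of $\Phi_t(\zeta_0,\cdot)$. So at most $Q$ members are used. By continuity, they cover $\Phi_t$ for all $\zeta\in U'$.

At the root there are $Q^{O(\log n)}$ regions. The union of their lists covers the root function on a dense set, and hence everywhere. Minimize over the boundedly many variables outside $S$ by Lemma 6.5. □

*Proof of Theorem 6.6* The bound for bounded feedback vertex number follows from Lemma A.2 and Lemma A.3 with $h=0$.

For $\mathcal H_h$ we use induction on $h$, simultaneously for all bounds $\tau$ on the number of terminals. Lemma A.2 is the base case, and Lemma A.3 settles the apex case.

In the gluing case, count the costs of shared vertices in $H_0$. If $H_i$, $i\ge1$, has no terminal outside $H_0$, replace it by its value function at the shared vertex, or by a constant if it shares none. By induction, this turns $H_0$ into a system of quasi-polynomial size.

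At most $\tau$ graphs $H_i$ with $i\ge1$ remain. Declare their shared vertices to be terminals, and apply the induction hypothesis to them and to $H_0$. Add these at most $\tau+1$ value functions and minimize over the new terminals. By Lemma 6.5, the number of pieces remains quasi-polynomial. □
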